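# Normal Approximation and Data-Driven Confidence Regions of Singular Subspaces of Large Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared projection distance between the empirical and true singular subspaces of a $d_1\times d_2$ matrix of rank $r$ observed in Gaussian noise. Let $d=\max(d_1,d_2)$. Xia proved asymptotic normality when $r^3\ll d$ and the smallest signal singular value satisfies $\lambda_r\gg\sqrt{rd}$. We improve this in three ways, allowing any rank $r\le(1-\varepsilon)d$, any aspect ratio and any condition number. First, we prove a normal approximation in total variation whenever the top $r$ singular values separate from the noise edge. For comparable singular values the rate is $(rd)^{-1/2}$, which is optimal. Second, we give a closed-form centering under which Xia's normalization is valid as soon as $\lambda_r\gg\sqrt d$. Third, we construct a centering and a normalization from the observed singular values alone. The studentized distance attains the optimal rate under the separation condition, which yields confidence regions that do not use the signal strengths.

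## 1. Introduction

The leading singular subspaces of a noisy matrix are the standard estimators of those of its low-rank mean. The size of their error is well understood (Wedin, 1972; Cai and Zhang, 2018). A confidence region also needs the distribution of the error. The main obstacle is that the mean of the error is much larger than its standard deviation, and depends on unknown singular values.

We observe
$$\hat M=M+Z\in\mathbb R^{d_1\times d_2},\qquad M=U\Lambda V^\top,\qquad Z_{ij}\overset{\rm iid}\sim\mathcal N(0,1).$$
Here $U$ and $V$ have $r$ orthonormal columns, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be all singular values of $\hat M$, padded with zeros, and let $\hat U,\hat V$ contain its top $r$ singular vectors. Our object is
$$D=\|\hat U\hat U^\top-UU^\top\|_F^2+\|\hat V\hat V^\top-VV^\top\|_F^2 .$$
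We write
$$d=\max(d_1,d_2),\quad d_\star=d_1+d_2-2r,\quad \tau=\sqrt{d_1}+\sqrt{d_2},\quad \rho=\Big(d\sum_{j\le r}\frac{\lambda_r^4}{\lambda_j^4}\Big)^{-1/2}.$$
Always $\rho\le d^{-1/2}$, and $\rho\asymp(rd)^{-1/2}$ when the $\lambda_j$ are comparable.

The closest earlier work is Xia (2021, Theorems 2, 4 and 5 of the arXiv version). For an explicit function $B_\infty$ of $\Lambda$, he bounds the Kolmogorov distance between $(D-B_\infty)/(\sqrt{8d_\star}\|\Lambda^{-2}\|_F)$ and $\mathcal N(0,1)$. For comparable singular values his bound contains the terms
$$\big(\sqrt{rd}/\lambda_r\big)^{1/2}+\sqrt{r^3/d}. \tag{1}$$
His confidence region uses $\Lambda$. Bao, Ding and Wang (2021) obtain limit laws, also for non-Gaussian noise, down to the Baik–Ben Arous–Péché (BBP) threshold $(d_1d_2)^{1/4}$. They assume fixed rank, $d_1\asymp d_2$, and well-separated singular values of order $\sqrt d$.

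Related results exist in other models. Koltchinskii and Lounici (2017a,b) treat spectral projectors of sample covariances, with a data-driven version for rank one based on sample splitting. Agterberg (2026) justifies plug-in intervals for a subspace shared by many matrices under a strong signal condition. For proportional rank, Vallet, Mestre and Loubaton (2015) prove a central limit theorem for a single bilinear form of a corrected projector. That result does not determine the law of $D$, which is a sum of many dependent forms.

Our contributions are as follows.

1. We bound the total variation distance between the standardized $D$ and $\mathcal N(0,1)$ by $C\rho$ (Theorem 1). In contrast to (1), the bound improves as $r$ grows. It holds for proportional rank, and at any fixed distance above the BBP threshold when $r/d$ is small.
2. We find a closed form $B$ for the bias. With $B$ as centering and Xia's normalization, the error is $C(\rho+d/\lambda_r^2)$ (Theorem 2). The centering $B_\infty$ fails in part of this range.
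3. We construct $\hat B$ and $\hat\sigma$ from the $\hat\lambda_j$ such that $(D-\hat B)/\hat\sigma$ is within $C\rho$ of $\mathcal N(0,1)$ in the whole range of Theorem 1 (Theorem 3). The resulting confidence regions have coverage error $C\rho$ (Theorem 4).

As in Xia's paper, the noise is Gaussian with known variance and $r$ is known.

Several of our tools are borrowed. Estimation by contour integrals of the empirical Stieltjes transform comes from Mestre (2008) and Vallet, Loubaton and Mestre (2012). The change of variable in Section 6.7 appears in the latter paper and goes back to Dozier and Silverstein (2007). Gaussian integration by parts under a smooth cutoff is used by Vallet, Mestre and Loubaton (2015). We also use the second-order Poincaré inequality of Chatterjee (2009) and the Malliavin–Stein method (Nourdin and Peccati, 2012).

Section 2 states the normal approximation, and Section 3 treats the bias. Sections 4 and 5 give the corrected statistics and the confidence regions. Proofs are in Section 6 and the Appendix.

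## 2. Normal approximation of the projection distance

For $\varepsilon\in(0,1)$ we consider the condition
$$r\le(1-\varepsilon)d\qquad\text{and}\qquad \mathbb E\hat\lambda_r\ge(1+\varepsilon)\tau. \tag{A}$$
The second part says that the signal singular values stand out from the noise edge $\tau$. It can be checked from the data, since $\operatorname{Var}\hat\lambda_r\le1$. Unless stated otherwise, $c,C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\varepsilon$. We always assume that $d$ exceeds such a constant.

**Lemma 1.** (a) If $\lambda_r\ge(2+\varepsilon)\tau$ and $r\le(1-\varepsilon)d$, then (A) holds.

(b) For every $\gamma>0$ there are $\varepsilon,c>0$ such that (A) holds whenever $\lambda_r\ge(d_1d_2)^{1/4}+\gamma\sqrt d$ and $r\le cd$.

**Theorem 1.** Under (A),
$$c\,d\|\Lambda^{-2}\|_F^2\le\mathbb E\operatorname{Var}(D\mid\hat\lambda_1,\hat\lambda_2,\dots)\le\operatorname{Var}D\le C\,d\|\Lambda^{-2}\|_F^2$$
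and
$$d_{TV}\Big(\frac{D-\mathbb ED}{\sqrt{\operatorname{Var}D}},\ \mathcal N(0,1)\Big)\le C\rho .$$

The theorem does not require $\hat U$ and $\hat V$ to be consistent. It also needs no gaps between the $\lambda_j$ and no upper bound on them.

## 3. Approximating and estimating the bias

Let $\lambda_r\ge C_0\tau$, where $C_0$ is a large absolute constant. For $a=1,2$, let $\mu_a\in[d_a-r,d_a]$ solve
$$\mu_a=d_a-r+\sum_{j\le r}\frac{\mu_a}{\mu_a+\lambda_j^2}.$$
The right side is a contraction of this interval, so the solution is unique. Define
$$B=2d_\star\|\Lambda^{-1}\|_F^2-2(d_2-d_1)\sum_{j\le r}\Big(\frac1{\lambda_j^2+\mu_1}-\frac1{\lambda_j^2+\mu_2}\Big).$$
For square matrices the second term vanishes.

**Lemma 2.** If $\lambda_r\ge C_0\tau$ and $r\le(1-\varepsilon)d$, then
$$\frac{|\mathbb ED-B|}{\sqrt d\,\|\Lambda^{-2}\|_F}\le C\Big(\rho+\frac d{\lambda_r^2}\Big),\qquad \Big|\frac{\operatorname{Var}D}{8d_\star\|\Lambda^{-2}\|_F^2}-1\Big|\le\frac{Cd}{\lambda_r^2}.$$

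**Remark 1.** Xia's $B_\infty$ is obtained from $B$ by replacing $\mu_a$ with $d_a-r$. Take $\Lambda=\lambda I_r$, $\lambda^2\gg d$ and $|d_1-d_2|\asymp d$. Then $\mu_a-(d_a-r)=(1+o(1))r(d_a-r)/\lambda^2$, so
$$B_\infty-B=(2+o(1))(d_1-d_2)^2r^2/\lambda^6.$$
This is of order $(rd)^{3/2}/\lambda^4$ standard deviations. Hence the statistic centered at $B_\infty$ diverges when $\sqrt d\ll\lambda\ll(rd)^{3/8}$. This range is nonempty once $r^3\gg d$.

We now remove the dependence on $\Lambda$. For $a=1,2$ put $\bar a=3-a$ and
$$\omega_a(z)=z\Big(1-\sum_{j=1}^{d_{\bar a}}\frac1{z-\hat\lambda_j^2}\Big),\qquad \hat h_a(z)=\frac{d_a-r}{\omega_a(z)}.$$
The function $\hat h_1$ estimates $\operatorname{tr}[(I-UU^\top)(z-\hat M\hat M^\top)^{-1}]$, and $\hat h_2$ estimates its right-hand analogue. With the divided difference
$$\Delta f(z,w)=\frac{f(z)-f(w)}{w-z},$$
set $\hat p_a=\Delta(z\hat h_a)$, $\hat q_a=\Delta\hat h_a$, and
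$$\hat K_{aa}=2(\hat p_a+\hat p_a^2),\qquad \hat K_{12}=\hat K_{21}=2zw\,\hat q_1\hat q_2. \tag{2}$$
Throughout, $\oint f$ stands for $\frac1{2\pi i}\oint f(z)\,dz$ over a counterclockwise circle centered at $0$, and $\oint\!\oint$ is the double integral in $z,w$. On the circle of radius $\tau\hat\lambda_r$, define
$$\hat B=2\sum_{a=1}^2(d_a-r)\Big[1-\oint\Big(\frac1{\omega_a}-\frac1{2\omega_a^2}\Big)\Big],\qquad \hat\sigma^2=4\sum_{a,b=1}^2\oint\!\!\oint\frac{\hat K_{ab}(z,w)}{\omega_a(z)\omega_b(w)}. \tag{3}$$
The integrands are rational, so both quantities can be computed by residues. Set $\hat B=0$ if its formula is undefined. Set $\hat\sigma=1$ if its formula is undefined or not positive.

## 4. Normal approximation with bias corrections

The distance $d_{TV}(\mathcal N(m,v),\mathcal N(0,1))$ is $O(|m|+|v-1|)$. Theorem 1 and Lemma 2 therefore give the following.

**Theorem 2 (Explicit correction).** If $\lambda_r\ge C_0\tau$ and $r\le(1-\varepsilon)d$, then
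$$d_{TV}\Big(\frac{D-B}{\sqrt{8d_\star}\|\Lambda^{-2}\|_F},\ \mathcal N(0,1)\Big)\le C\Big(\rho+\frac d{\lambda_r^2}\Big).$$

Our main result needs neither $\Lambda$ nor a diverging signal-to-noise ratio.

**Theorem 3 (Data-driven correction).** Under (A),
$$d_{TV}\Big(\frac{D-\hat B}{\hat\sigma},\ \mathcal N(0,1)\Big)\le C\rho .$$
Moreover, $\hat\sigma\asymp\sqrt d\,\|\Lambda^{-2}\|_F$ with probability at least $1-C\rho^2$.

**Remark 2.** The rate in Theorems 1 and 3 is attained, even in Kolmogorov distance. Fix $d_1,d_2,r$, take $\Lambda=\lambda I_r$, and let $\lambda\to\infty$. By the expansion in Section 6.7, $\lambda^2D/2\to\chi^2_k$ almost surely and in $L^2$, where $k=rd_\star$.

On the circle in (3) we have $\omega_a(z)/z=b_a^\circ(z)+r\lambda^{-2}(1+o(1))$. Here $b_a^\circ(z)=1-\sum_{r<j\le d_{\bar a}}(z-\hat\lambda_j^2)^{-1}$ is analytic and equal to $1+O(1/z)$ outside the circle. Thus $\oint(zb_a^\circ)^{-1}=1$ and $\oint(zb_a^\circ)^{-2}=0$, which gives $\lambda^2\hat B/2\to k$.

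So both statistics are nonpositive with probability tending to $\mathbb P(\chi^2_k\le k)$. By the Edgeworth expansion, this exceeds $1/2$ by an amount of order $k^{-1/2}\asymp\rho$.

## 5. Confidence regions

For $\alpha\in(0,1)$ let $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. Let $\hat{\mathcal M}_\alpha$ be the set of pairs $(U',V')$ with $r$ orthonormal columns such that
$$\Big|\|\hat U\hat U^\top-U'U'^\top\|_F^2+\|\hat V\hat V^\top-V'V'^\top\|_F^2-\hat B\Big|\le z_{\alpha/2}\,\hat\sigma .$$
Theorem 3 immediately gives its coverage.

**Theorem 4.** Under (A), $\ \sup_\alpha\big|\mathbb P\big((U,V)\in\hat{\mathcal M}_\alpha\big)-(1-\alpha)\big|\le C\rho$.

The same bound holds for the ball of squared radius $\hat B+z_\alpha\hat\sigma$. By Theorem 1, no function of the singular values predicts $D$ with root mean square error of smaller order than $\sqrt d\|\Lambda^{-2}\|_F$, even if it may use $\Lambda$.

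**Remark 3.** Suppose we report the whole parameter space when $\hat\lambda_r<(1+2\varepsilon)\tau$. If the second part of (A) fails, this happens with probability at least $1-e^{-cd}$, by Gaussian concentration. The modified region therefore has coverage at least $1-\alpha-Cd^{-1/2}$ for every $M$ of rank $r\le(1-\varepsilon)d$.

## 6. Proofs

### 6.1 Preliminaries

Let $N=\tau^2\asymp d$. Divide all matrices and singular values by $\tau$. We write $Y=\hat M/\tau$ and keep the other symbols, so that $Z_{ij}\sim\mathcal N(0,1/N)$. Put
$$t=\lambda_r^{-2},\qquad\sigma^2=N^{-1}\|\Lambda^{-2}\|_F^2,\qquad c_a=(d_a-r)/N,\qquad \overline{\rm tr}=N^{-1}\operatorname{tr}.$$
Then $\sigma\le t\le\sqrt N\sigma$ and $\rho\asymp t/(N\sigma)\ge1/N$. In the original units, $\sigma^2\asymp d\|\Lambda^{-2}\|_F^2$.

Let $H_1=YY^\top$ and $H_2=Y^\top Y$, with eigenvalues $x_j=\hat\lambda_j^2$. Let $\Pi_1=I-UU^\top$, $\Pi_2=I-VV^\top$, $\hat P_1=\hat U\hat U^\top$ and $\hat P_2=\hat V\hat V^\top$. Let $T_a$ be the pseudo-inverse of $H_a\hat P_a$. Define
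$$Q_a(z)=(z-H_a)^{-1},\qquad Q_a^\circ=Q_a(I-\hat P_a),\qquad b_a=1-\overline{\rm tr}\,Q_{\bar a},\qquad b_a^\circ=1-\overline{\rm tr}\,Q^\circ_{\bar a},$$
$$\omega_a=zb_a,\qquad h_a=\overline{\rm tr}\,\Pi_aQ_a,\qquad \hat h_a=c_a/\omega_a,\qquad e_a=h_a-\hat h_a .$$
Matrices without an index have index $1$, and $Q_z=Q_1(z)$. We have $D/2=L:=L_1+L_2$, where $L_a=\operatorname{tr}\Pi_a\hat P_a$.

**Gaussian calculus.** Write $\partial_E$ for the derivative in $Z$ in direction $E$. For a field $X(Z)\in\mathbb C^{d_1\times d_2}$, let $\delta(X)=\operatorname{tr}Z^\top X-N^{-1}\operatorname{div}X$. We use the standard facts
$$\mathbb E\,g\delta(X)=N^{-1}\mathbb E\,\partial_Xg,\qquad \delta(gX)=g\delta(X)-N^{-1}\partial_Xg, \tag{4}$$
$$\operatorname{Var}g\le N^{-1}\mathbb E\|\nabla g\|_F^2,\qquad \mathbb E|\delta(X)|^2\le N^{-1}\mathbb E\|X\|_F^2+N^{-2}\mathbb E\|\nabla X\|_{HS}^2. \tag{5}$$
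The norm of $L^2(\mathbb P)$ is denoted by $\|\cdot\|_2$. A term $AEA'$ of $\partial_EX$ contributes $\operatorname{tr}A\operatorname{tr}A'$ to $\operatorname{div}X$, and a term $AE^\top A'$ contributes $\operatorname{tr}AA'^\top$. Also,
$$\partial_EQ=QEY^\top Q+QYE^\top Q,\qquad\partial_E(QY)=zQEQ_2+QYE^\top QY. \tag{6}$$

**The good set.** Let $\Omega(s,\ell)$ be the open set on which
$$\|Z\|<s,\qquad\hat\lambda_r>\ell,\qquad\overline{\rm tr}(s^2-ZZ^\top)^{-1}<1,\qquad\overline{\rm tr}(s^2-Z^\top Z)^{-1}<1.$$
Fix $s=1+\varepsilon/4$, $\ell=1+3\varepsilon/4$ and $\Omega=\Omega(s,\ell)$. The next lemma is proved in the Appendix.

**Lemma 3.** Under (A) there is a smooth $\chi$ with values in $[0,1]$ and compact support in $\Omega$, whose first two derivatives have norm at most $N^C$. It equals $1$ on an open set $\Omega_0$ with $\mathbb P(\Omega_0^c)\lesssim e^{-cN}$.

A term that vanishes on $\Omega_0$ and is bounded by $N^C\kappa$ has $L^4$ norm $O(N^{-10}\kappa)$. We call such terms *cutoff errors*. Since $\sigma$ and $t$ differ by at most a factor $\sqrt N$, they are absorbed in the bounds below.

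On $\Omega$, Weyl's inequalities give $x_{r+1}<s^2$ and $\hat\lambda_j\asymp\lambda_j$ for $j\le r$. Moreover $\Pi\hat U=\Pi Z\hat V\operatorname{diag}(\hat\lambda_1^{-1},\dots,\hat\lambda_r^{-1})$. Hence
$$\|T_a\|\asymp t\lesssim1,\qquad\|T_a\|_F\asymp\sqrt N\sigma,\qquad\|\Pi_a\hat P_a\|\le s/\ell<1. \tag{7}$$
Let $y_j$ be the squared singular values of $Z$. Then $x_{r+j}\le y_j$, so for $|z|\ge s^2$,
$$|z-x_{r+j}|^{-1}\le(|z|-y_j)^{-1}\le s^2|z|^{-1}(s^2-y_j)^{-1}.$$
Also $\operatorname{Re}(x_j-z)^{-1}>0$ when $|z|<x_j$. It follows that
$$|b_a^\circ-1|\le s^2/|z|\quad(|z|\ge s^2),\qquad\operatorname{Re}b_a\ge1-s^2/|z|\quad(s^2<|z|<x_r). \tag{8}$$

After rescaling, the circle in (3) has radius $\hat\lambda_r\in(s^2,x_r)$. By (8), we may move it to the fixed radius $R_0=(1+\varepsilon/2)^2$, which we use from now on. On $\Omega$ we have $L_a=N(c_a-\oint h_a)$, and (3) becomes
$$F:=\frac{D-\hat B}2=-\sum_a\oint\Big(Ne_a+\frac{c_a}{2\omega_a^2}\Big),\qquad\Theta:=\sum_{a,b}\oint\!\!\oint\frac{\hat K_{ab}}{\omega_a(z)\omega_b(w)}, \tag{9}$$
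with $\hat\sigma^2=4\Theta$ when $\Theta>0$. These integrals are real by conjugation symmetry.

### 6.2 Cancellation in contour integrals

Direct bounds on the integrands in (9) do not see the small parameters $\sigma$ and $t$. We recover them by subtracting the part that is analytic outside the circle.

A *word* is a product of the letters $\Pi_a$, $\Pi_1Y$, $Y\Pi_2$, their transposes, $T_a$, and $Q_a,Q_a^\circ$ evaluated at $z$ or $w$. All letters are bounded on $\Omega$, because $\Pi_1Y=\Pi_1Z$ and $Y\Pi_2=Z\Pi_2$.

A *scalar monomial* is a product of normalized traces of words, a bounded constant, and factors $z^{\pm1}$, $w^{\pm1}$, $1/b_a$, $1/b_a^\circ$. A *matrix monomial* is a scalar monomial times a $d_1\times d_2$ word. A *polynomial* is a sum of monomials. All lengths and numbers of terms are bounded by absolute constants.

The *degree* of a monomial in $z$ is the exponent of $z$ minus the number of resolvent letters at $z$. The degree in $w$ is defined likewise. Stated degrees are always upper bounds. The *order* is the number of letters $T_a$. For a product $f(H)$ of resolvents, we always read $\Pi Hf(H)\Pi$ as the word $(\Pi Y)f(H_2)(\Pi Y)^\top$, and $\Pi f(H)Y$ as $(\Pi Y)f(H_2)$.

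Put $\kappa_0=1$ and $\kappa_k=\sigma t^{k-1}$ for $k\ge1$.

**Lemma 4.** On $\Omega$, a scalar monomial $g$ and a matrix monomial $X$ of order at least $k$ satisfy
$$|g|+\sqrt N\|\nabla g\|_F\lesssim\kappa_k,\qquad N^{-1/2}\|X\|_F+N^{-1}\|\nabla X\|_{HS}\lesssim\kappa_k.$$

*Proof.* By (7), a product of bounded matrices with $k$ factors $T_a$ has Frobenius norm $O(\sqrt N\kappa_k)$ and normalized trace $O(\kappa_k)$.

Since $QY$ is bounded, (6) writes $\partial_EQ$ as a sum of terms $AEA'$ and $AE^\top A'$ with bounded $A,A'$. To differentiate $T=-\oint Q/z$, use the Laurent series
$$Q=\sum_{j\ge0}\big(z^{-j-1}W_j-z^jT^{j+1}\big),\qquad W_j=H^j(I-\hat P).$$
With $\dot H=EY^\top+YE^\top$, it gives
$$\partial_ET=-T\dot HT+\sum_{j\ge0}\big(W_j\dot HT^{j+2}+T^{j+2}\dot HW_j\big).$$
The matrices $TY$ and $(I-\hat P)Y$ are bounded, and $\|W_j\|\|T\|^j\le(s/\ell)^{2j}$. So this is a geometrically convergent sum of terms of the same form, each of which keeps a factor $T$. Index $2$ is symmetric, and the letters $Q_a^\circ$ are covered by
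$$Q_a=Q_a^\circ-T_a+zT_aQ_a. \tag{10}$$

Thus, in each term of the derivative of a word of order $k$, the matrices $A$ and $A'$ together contain $k$ factors $T_a$. As a map of $E$, such a term has Hilbert–Schmidt norm $\|A\|_F\|A'\|_F\lesssim N\kappa_k$. It contributes $N^{-1}\|A'A\|_F\lesssim N^{-1/2}\kappa_k$ to the gradient of a normalized trace. The product rule, (8) and $\kappa_i\kappa_j\le\kappa_{i+j}$ finish the proof. ∎

**Lemma 5.** Let $\mathcal I$ be $\oint$ (case $k=1$) or $\oint\!\oint$ (case $k=2$). Let $g$ be a scalar polynomial and $X$ a matrix polynomial.

(a) If $g$ has degree $-2$ in each integration variable, then $|\mathcal Ig|+\sqrt N\|\nabla\mathcal Ig\|_F\lesssim\kappa_k$ on $\Omega$. If $g(z)$ has degree $-3$, then $|\oint g|\lesssim\kappa_2$.

(b) If the degrees of $g$ and $X$ sum to $-2$ in each integration variable, then $\|\mathcal I(gX)\|_F\lesssim\sqrt N\kappa_k$ and $|\mathcal I(\partial_Xg)|\lesssim\kappa_k$ on $\Omega$. Moreover $\|\chi\,\mathcal I(g\delta(X))\|_2\lesssim\kappa_k$.

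*Proof.* For a monomial $f$, let $f^\circ$ be obtained by replacing each $Q_a(z)$ and $1/b_a(z)$ by $Q_a^\circ(z)$ and $1/b_a^\circ(z)$. Make these replacements one at a time, using (10) and
$$\frac1{b_a}=\frac1{b_a^\circ}+\frac{\overline{\rm tr}(Q_{\bar a}-Q_{\bar a}^\circ)}{b_ab_a^\circ}.$$
This writes $f-f^\circ$ as a polynomial. Its order is larger by at least one, its degree in $z$ is larger by at most one, and its degree in $w$ is unchanged.

By (8), $f^\circ$ is analytic for $|z|\ge R_0$, and its Laurent series has no power of $z$ above its degree. This holds throughout the open set $\Omega$, so it also holds for $\nabla f^\circ$. Hence $\oint g^\circ=0$ in (a), and $\oint g^\circ X^\circ$ and $\oint\partial_{X^\circ}g^\circ$ vanish in (b).

We may therefore replace each integrand by terms of total order at least one. Repeating the step in $w$, or in $z$ when the degree is $-3$, gives total order at least two. Lemma 4 now yields the pointwise bounds, and also $\|\nabla\mathcal I(gX)\|_{HS}\lesssim N\kappa_k$. The last claim follows from (5) and
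$$\chi\,\mathcal I(g\delta(X))=\delta\big(\chi\,\mathcal I(gX)\big)+N^{-1}\chi\,\mathcal I(\partial_Xg)+N^{-1}\partial_{\mathcal I(gX)}\chi .\qquad∎$$

Let $\mathcal E(i,j)$ be the class of functions
$$N^{-1}\Big(g_0+\sum_lg_l\,\delta(X_l)\Big),$$
where $g_0$ and each pair $(g_l,X_l)$ are polynomials of total degree $(i,j)$ in $(z,w)$. For functions of $z$ alone we write $\mathcal E(i)$. Multiplication by a scalar polynomial adds degrees. By Lemma 5,
$$\Big\|\chi\oint f\Big\|_2\lesssim\frac\sigma N\quad\text{for }f\in\mathcal E(-2),\qquad\Big\|\chi\oint\!\!\oint f\Big\|_2\lesssim\frac{\sigma t}N\asymp\rho\sigma^2\quad\text{for }f\in\mathcal E(-2,-2). \tag{11}$$

### 6.3 Integration by parts identities

Let $X_1(z)=\Pi_1Q_1(z)Y$ and $X_2(z)=Q_1(z)Y\Pi_2$. Both are words of degree $-1$. Define $p_a,q_a,K_{ab}$ as in (2), with $h_a$ in place of $\hat h_a$.

**Lemma 6.** On $\Omega$ the following hold.

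(i) $N\omega_ae_a=\delta(X_a)-(zh_a)'=\delta(X_a)+\overline{\rm tr}\,\Pi_aH_aQ_a^2$. In particular $e_a\in\mathcal E(-2)$.

(ii) $\partial_{X_b(w)}(\omega_ah_a)(z)-K_{ab}\in\mathcal E(-1,-1)$.

(iii) $\hat K_{ab}$ is a polynomial of degree $(-1,-1)$, and $K_{ab}-\hat K_{ab}\in\mathcal E(-1,-1)$.

*Proof.* By transposition, it suffices to take $a=1$ in (i) and $b=1$ in (ii).

(i) We have $\operatorname{tr}Z^\top X_1=\operatorname{tr}\Pi QH=N(zh_1-c_1)$. By (6),
$$N^{-1}\operatorname{div}X_1=Nzh_1(1-b_1)+\overline{\rm tr}\,\Pi HQ^2.$$
Subtract, and use $(zh_1)'=-\overline{\rm tr}\,\Pi HQ^2$.

(ii) Put $G=\Delta(zQ)=HQ_zQ_w$. Then $p_1=\overline{\rm tr}\,\Pi G$ and $q_1=\overline{\rm tr}\,\Pi Q_zQ_w$. Let
$$k_1=\overline{\rm tr}\,\Pi G\Pi Q_z,\qquad k_2=\overline{\rm tr}\,\Pi_2Y^\top Q_z\Pi Q_zQ_wY,$$
$$q_*=\overline{\rm tr}\,\Pi Q_z^2Q_w,\qquad p_*=\overline{\rm tr}\,\Pi GQ_z=zq_*-q_1 .$$
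In direction $X_1(w)$, the derivative of $H_1$ is $\Pi HQ_w+HQ_w\Pi$, and that of $H_2$ is $Y^\top(\Pi Q_w+Q_w\Pi)Y$. Therefore
$$\partial_{X_1(w)}h_a(z)=2k_a,\qquad\partial_{X_1(w)}\omega_a(z)=-2zp_*\qquad(a=1,2). \tag{12}$$

*Case $a=1$.* Take $X=\Pi G\Pi Q_zY$, which has degree $(-2,-1)$. Then $N^{-1}\operatorname{tr}Z^\top X=zk_1-p_1$. Differentiating the factor $Q_zY$ contributes
$$zk_1(1-b_1(z))+N^{-1}\overline{\rm tr}\,\Pi G\Pi HQ_z^2$$
to $N^{-2}\operatorname{div}X$. A factor $Q_w$ in place of $G$ would contribute $h_1(w)p_1+N^{-1}\overline{\rm tr}\,\Pi G\Pi Q_w$. Multiply this by $w$ and take the divided difference in that variable, using $\Delta(fg)=(\Delta f)g(w)+f(z)\Delta g$. We find that the factor $G$ contributes
$$p_1^2+zh_1(z)p_*+N^{-1}\overline{\rm tr}\big(\Pi G\Pi G+z\,\Pi GQ_z\Pi Q_z\big).$$
All terms with the prefactor $N^{-1}$ have degree $(-2,-1)$. Hence
$$\omega_1(z)k_1-zh_1(z)p_*-p_1-p_1^2\in\mathcal E(-2,-1).$$
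With (12), this proves the claim.

*Case $a=2$.* Take $X=Q_z\Pi\,(Q_zQ_wY)\,\Pi_2$, again of degree $(-2,-1)$. Then $N^{-1}\operatorname{tr}Z^\top X=k_2$. The first factor contributes $(1-b_2(z))k_2+N^{-1}\overline{\rm tr}\,Y^\top Q_zX$ to $N^{-2}\operatorname{div}X$. A factor $Q_wY$ in place of $Q_zQ_wY=\Delta(QY)$ would contribute
$$wh_2(w)q_1+N^{-1}\overline{\rm tr}\,Q_z\Pi Q_wY\Pi_2Y^\top Q_w.$$
The divided difference of this is $p_2q_1+zh_2(z)q_*$, plus $N^{-1}$ times traces of degree $(-2,-1)$. Multiplying $\delta(X)/N$ by $z$, we obtain
$$\omega_2(z)k_2-zp_2q_1-z^2h_2(z)q_*\in\mathcal E(-1,-1).$$
By (12), $\partial_{X_1(w)}(\omega_2h_2)(z)$ equals $2zq_1(p_2+h_2(z))$ modulo $\mathcal E(-1,-1)$. This is $K_{21}$, because $p_2+h_2(z)=wq_2$.

(iii) The divided differences
$$\Delta Q_a=Q_a(z)Q_a(w),\qquad\Delta\frac1z=\frac1{zw},\qquad\Delta\frac1{b_a}=\frac{\overline{\rm tr}\,Q_{\bar a}(z)Q_{\bar a}(w)}{b_a(z)b_a(w)}$$
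have degree $(-1,-1)$. By the product rule, so do $\hat p_a$ and $\hat q_a$. So do $p_a$ and $q_a$, by their trace formulas in (ii). Now apply the product rule to
$$ze_a=N^{-1}b_a^{-1}\big(\delta(X_a)+\overline{\rm tr}\,\Pi_aH_aQ_a^2\big)$$
and to $z^{-1}$ times this expression. It shows that $p_a-\hat p_a$ and $q_a-\hat q_a$ lie in $\mathcal E(-1,-1)$. The claim follows from (2). ∎

### 6.4 A lower bound for the fluctuations

**Lemma 7.** For every measurable function $\psi$ of the singular values of $Y$, we have $\|\chi(L-\psi)\|_2\gtrsim\sigma$.

*Proof.* Assume $d_1=d$, so that $c_1\gtrsim1$. We first show that
$$\mathbb E\,\chi^2\,\overline{\rm tr}\,\Pi T\gtrsim\sigma^2. \tag{13}$$
Take $X=\Pi T^2Y=-\oint z^{-2}X_1$. Let $\pi_i=\hat u_i^\top\Pi\hat u_i$, where $(\hat u_i)$ is an eigenbasis of $H$. Lemma 6(i) gives
$$\frac{\delta(X)}N=\overline{\rm tr}\,\Pi T+\frac2N\overline{\rm tr}\,\Pi T^2+\frac1{N^2}\sum_{i\le d_1,\,j\le d_2}\pi_i\oint\frac1{z(z-x_i)(z-x_j)}.$$
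The integral is $0$ if $i,j>r$, and $1/(x_ix_j)$ if $i,j\le r$. It is negative if $i\le r<j$. If $j\le r<i$, it equals $-1/(x_j(x_j-x_i))\le-x_j^{-2}$. By (7), $\sum_{i>r}\pi_i\ge(1-s^2/\ell^2)Nc_1$. Hence
$$N^{-1}\delta(X)\le C\,\overline{\rm tr}\,\Pi T-c\sigma^2 .$$
Since $X$ has order two, $\mathbb E\chi^2\delta(X)=N^{-1}\mathbb E\partial_X\chi^2$ is a cutoff error of size $o(\sigma^2)$. This proves (13).

Next let $J=\Pi T-T\Pi$ and $\Xi=JY=(\Pi Y)T_2-T(\Pi Y)$. Since $J$ is antisymmetric, $\Xi$ is an infinitesimal left rotation of $Y$. It does not change $H_2$, so $\partial_\Xi L_2=0$. Applying (4) to smooth functions of $(\operatorname{tr}H_2^j)_{j\le d_2}$ shows that $\delta(\chi^2\Xi)$ has conditional mean zero given the singular values.

On the other hand, $\partial_\Xi\hat P=J\hat P-\hat PJ$. By (7),
$$\partial_\Xi L_1=2\operatorname{tr}T\Pi(I-\hat P)\Pi\ge2(1-s^2/\ell^2)\operatorname{tr}\Pi T.$$
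We may assume $\chi\psi\in L^2$. Then (4) and (13) give
$$\mathbb E(L-\psi)\delta(\chi^2\Xi)=N^{-1}\mathbb E\chi^2\partial_\Xi L\gtrsim\sigma^2.$$
Finally, $\delta(\chi^2\Xi)=\chi\,[\delta(\chi\Xi)-N^{-1}\partial_\Xi\chi]$. The bracket has $L^2$ norm $O(\sigma)$ by Lemma 4 and (5). The Cauchy–Schwarz inequality completes the proof. ∎

### 6.5 Proof of Theorem 1

We use Theorem 2.2 of Chatterjee (2009). It states that if $g$ is a $C^2$ function of a standard Gaussian vector and $\mathbb Eg^4<\infty$, then
$$d_{TV}\big(g,\mathcal N(\mathbb Eg,\operatorname{Var}g)\big)\le\frac{2\sqrt5\,(\mathbb E\|\nabla g\|^4)^{1/4}(\mathbb E\|\nabla^2g\|_{\rm op}^4)^{1/4}}{\operatorname{Var}g}.$$

Since $L_a=-N\oint z^{-1}\overline{\rm tr}\,\Pi_aH_aQ_a$, Lemma 5(a) gives $L\lesssim N\sigma$ and $\|\nabla L\|_F\lesssim\sqrt N\sigma$ on $\Omega$.

To bound the Hessian at a point of $\Omega$, write $L_1=d_1-r-\oint\operatorname{tr}\Pi Q$ on the circle of radius $(s^2+x_r)/2\asymp1/t$. Keep this circle fixed while differentiating. On it,
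$$\|Q\|\lesssim t,\qquad\|QY\|\lesssim\sqrt t,\qquad\|Y^\top QY\|\lesssim1. \tag{14}$$
Thus $\partial_E^2Q=2QEE^\top Q+2Q\dot HQ\dot HQ$ has trace norm $O(t^2\|E\|_F^2)$. The same argument applies to $L_2$, so $\|\nabla^2L\|_{\rm op}\lesssim t$.

For every $Z$ we have $\|\Pi_a\hat P_a\|\le\min(1,\|Z\|/\hat\lambda_r)\le2\|Z\|/\lambda_r$. Hence $L\le8rt\|Z\|^2$ and $\|(1-\chi)L\|_2\lesssim N^{-10}\sigma$. The variance bounds now follow from Lemma 7 and from (5) applied to $\chi L$.

Apply Chatterjee's inequality to $\chi L$ as a function of $\sqrt NZ$. The resulting bound is $C\sigma(t/N)/\sigma^2\asymp\rho$. Replacing $\chi L$ by $L$ changes the variable on an event of probability $O(e^{-cN})$. It changes the mean and the standard deviation by $O(N^{-10}\sigma)$. ∎

### 6.6 Proof of Theorem 3

**Step 1: $F$ is close to a divergence.** Let $X_*=-\sum_a\oint X_a/\omega_a$. This field is real, and $\|X_*\|_F\lesssim\sqrt N\sigma$ by Lemma 5(b). Writing $h_a=c_a/\omega_a+e_a$ and integrating by parts in $z$ gives
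$$\oint\frac{(zh_a)'}{\omega_a}=\oint\frac{c_a}{2\omega_a^2}+\oint\frac{z\omega_a'e_a}{\omega_a^2}.$$
Together with Lemma 6(i), (4) and (9), this yields
$$F=\delta(X_*)+\mathcal R,\qquad\mathcal R=\sum_a\oint\Big(\frac{z\omega_a'e_a}{\omega_a^2}-\frac1N\partial_{X_a}\frac1{\omega_a}\Big).$$
The polynomial $\omega_a'=b_a+z\,\overline{\rm tr}\,Q_{\bar a}^2$ has degree $0$. So (9), (11) and Lemma 5 give
$$\|\chi\mathcal R\|_2\lesssim\sigma/N\lesssim\rho\sigma,\qquad\|\chi F\|_2\lesssim\sigma. \tag{15}$$

**Step 2: $\Theta$ estimates the variance.** Put $\Gamma=N^{-1}\partial_{X_*}F$. Then
$$\Gamma=\sum_{a,b}\oint\!\!\oint\frac1{\omega_b(w)}\,\partial_{X_b(w)}\Big(e_a+\frac{c_a}{2N\omega_a^2}\Big)(z).$$
For $\partial=\partial_{X_b(w)}$ we have $\omega_a\partial e_a=\partial(\omega_ah_a)-e_a\partial\omega_a$. By (12), $\partial\omega_a(z)$ is a polynomial of degree $(-1,-1)$. By Lemma 6, the integrand therefore equals $\hat K_{ab}/(\omega_a(z)\omega_b(w))$ modulo $\mathcal E(-2,-2)$. From (11) and Lemma 5(a),
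$$\|\chi(\Gamma-\Theta)\|_2\lesssim\rho\sigma^2,\qquad|\Theta|+\sqrt N\|\nabla\Theta\|_F\lesssim\sigma t\quad\text{on }\Omega. \tag{16}$$

Let $\nu=\mathbb E\chi^2\Theta$. By (4), (15) and (16),
$$\mathbb E\chi^2F^2=\mathbb E\chi^2\Gamma+O(\rho\sigma^2)=\nu+O(\rho\sigma^2).$$
The left side is of order $\sigma^2$, by (15) and Lemma 7 with $\psi=\hat B/2$. Since $\rho\le d^{-1/2}$ is small, $\nu\asymp\sigma^2$.

The Poincaré inequality in (5), applied to $\chi^2\Theta$, gives $\|\chi(\Theta-\nu)\|_2\lesssim\rho\sigma^2$. So with probability at least $1-C\rho^2$ we have $\chi=1$ and $|\Theta-\nu|\le\nu/2$. This proves the claim about $\hat\sigma$.

**Step 3: Stein's method.** On $\Omega$ put $\tilde\Theta=\max(\Theta,\nu/2)$ and $S=F/\tilde\Theta^{1/2}$. Then $S=(D-\hat B)/\hat\sigma$ with probability at least $1-C\rho^2$. Since $|\tilde\Theta-\nu|\le|\Theta-\nu|$, Steps 1 and 2 give
$$\mathbb E\chi|S|\lesssim1,\qquad\mathbb E\chi|\Gamma/\tilde\Theta-1|\lesssim\rho .$$
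They also show that $\beta=N^{-1}\partial_{X_*}\tilde\Theta^{-1/2}$ satisfies, almost everywhere on $\Omega$,
$$|\beta|\lesssim N^{-1}\cdot\sqrt N\sigma\cdot N^{-1/2}\sigma t\cdot\sigma^{-3}\asymp\rho .$$

Let $\varphi:\mathbb R\to[0,1]$ be continuous, with standard normal mean $\bar\varphi$. Stein's equation $f'(x)-xf(x)=\varphi(x)-\bar\varphi$ has a $C^1$ solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ (Nourdin and Peccati, 2012, Theorem 3.3.1). Apply (4) to the compactly supported Lipschitz function $\chi f(S)\tilde\Theta^{-1/2}$. With (15), we get
$$\mathbb E\chi Sf(S)=\mathbb E\chi\Big[f'(S)\Big(\frac\Gamma{\tilde\Theta}+\beta S\Big)+\beta f(S)\Big]+O(\rho)=\mathbb E\chi f'(S)+O(\rho).$$
Hence $|\mathbb E\chi(\varphi(S)-\bar\varphi)|\lesssim\rho$, uniformly in $\varphi$. Taking the supremum over $\varphi$ gives the total variation bound. ∎

### 6.7 Proof of Lemma 2

Condition (A) holds by Lemma 1(a), and $t\le C_0^{-2}$ is small.

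**The variance.** We use the expansion of Xia (2021, Theorem 1). Let $\mathsf Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$, and define $\mathsf M$ from $M$ in the same way. Let $\mathfrak P^0$ be the projector onto $\ker\mathsf M$. For $j\ge1$, let $\mathfrak P^{-j}$ be the $j$-th power of the pseudo-inverse of $\mathsf M$. If $\|Z\|<\lambda_r/2$, then $D=\sum_{k\ge2}D_k$, where
$$D_k=2\sum\pm\operatorname{tr}\big(\mathfrak P^{-j_1}\mathsf Z\,\mathfrak P^{-j_2}\cdots\mathsf Z\,\mathfrak P^{-j_{k+1}}\big).$$
The sum runs over the at most $4^k$ nonnegative tuples with $\sum_i j_i=k$ and $j_1,j_{k+1}\ge1$.

The two outer factors combine into $\mathfrak P^{-j}$ with $j\ge2$, whose Frobenius norm is at most $\sqrt{2N}\sigma\lambda_r^{2-j}$. Therefore
$$|D_k|\lesssim N(4\sqrt t\,\|Z\|)^k,\qquad\|\nabla D_k\|_F\lesssim k4^k\sqrt N\sigma\,t^{k/2-1}\|Z\|^{k-1}.$$
In the original units, $D_2=2\sum_j\lambda_j^{-2}\xi_j$ with independent $\xi_j\sim\chi^2_{d_\star}$. Its variance is $8d_\star\|\Lambda^{-2}\|_F^2\asymp\sigma^2$. The term $D_3$ is odd in $Z$, so it is uncorrelated with $D_2$, and $\operatorname{Var}D_3\lesssim\sigma^2t$ by (5).

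The remainder $D-D_2-D_3$ has gradient $O(\sqrt N\sigma t)$ on $\Omega$. It is $O(Nt^2\|Z\|^4)$ for all $Z$: use the series if $\|Z\|\le\lambda_r/8$, and $D\le4r$ otherwise. So its variance is $O(\sigma^2t^2)$. Thus $\operatorname{Var}D=\operatorname{Var}D_2+O(\sigma^2t)$, as claimed.

**The mean.** Put $\theta_j=\lambda_j^2$ and $\gamma=c_2-c_1=\omega_2-\omega_1$, and divide $\mu_a$ by $N$. By symmetry it suffices to prove
$$|\mathbb E\chi L_1-\beta_1|\lesssim\sigma t+\frac tN,\qquad\beta_1:=\sum_j\Big(\frac{c_2}{\theta_j}-\frac\gamma{\theta_j+\mu_1}\Big). \tag{17}$$
If $c_1=0$, then $L_1=\beta_1=0$. So assume $c_1>0$. For any scalar polynomial $g(z)$ of degree $0$, Lemma 6(i), (4) and Lemma 5 give
$$N\Big|\mathbb E\chi\oint ge_1\Big|\lesssim\sigma t+\sigma/N. \tag{18}$$
Taking $g=1$, we may replace $L_1$ in (17) by $Nc_1(1-\oint1/\omega_1)$.

Move the circle to $|z|=\theta_r/4$. There (14) holds. The functions $b_a-1$ and $zb_a'$ are $O(t)$, with gradients $O(tN^{-1/2})$, and these constants are absolute. Define $\zeta$, $f$ and $\eta$ by
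$$\zeta=zb_1b_2=\frac{\omega_1\omega_2}z,\qquad f(x)=x+c_1+\frac1N\sum_j\frac x{x-\theta_j},\qquad f(\zeta)=\omega_1(1+\eta).$$
Then $\zeta=z(1+O(t))$ and $\eta=O(t)$. With $u_j,v_j$ the columns of $U,V$, we have
$$\eta=-e_1+\frac1N\sum_j\eta_j,\qquad\eta_j=\frac{b_2}{\zeta-\theta_j}-u_j^\top Qu_j .$$

On the disc $|x|\le\theta_r/2$ we have $|f(x)-x|\le1$. By Rouché's theorem, the only zero of $f$ there is the simple zero $-\mu_1$. The curve $\zeta$ winds once around $0$ and $-\mu_1$, so
$$I:=\oint\frac{\zeta'}\zeta\Big(f'+\gamma\frac{f'}f\Big)(\zeta)=f'(0)+\gamma\Big(\frac{f'(0)}{c_1}-\frac1{\mu_1}\Big).$$
Here $f'(0)=1-N^{-1}\sum_j\theta_j^{-1}$ and $1-c_1/\mu_1=N^{-1}\sum_j(\theta_j+\mu_1)^{-1}$. It follows that $Nc_1(1-I)=\beta_1$.

We evaluate $I$ a second time by substituting $f(\zeta)=\omega_1(1+\eta)$. The part without $\eta$ is
$$\oint\frac{\omega_1'\omega_2}{\zeta\omega_1}=\oint\frac{z\omega_1'}{\omega_1^2}=\oint\frac1{\omega_1}.$$
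The rest is $\oint\zeta^{-1}(\omega_1\eta+\gamma\log(1+\eta))'$. Integrating it by parts, and putting $g=\zeta'/(b_1^2b_2)$, we obtain
$$Nc_1\Big(1-\oint\frac1{\omega_1}\Big)-\beta_1=Nc_1\oint\Big(\frac gz\,\eta+\gamma\frac{\zeta'}{\zeta^2}\big(\log(1+\eta)-\eta\big)\Big). \tag{19}$$

It remains to bound three contributions to (19). The part $-e_1$ of the linear term is bounded by (18), after moving its circle back to radius $R_0$.

For the parts $\eta_j$, (6) gives
$$\delta(u_ju_j^\top QY)=\omega_1\,u_j^\top Qu_j-1-\lambda_ju_j^\top QYv_j-N^{-1}u_j^\top QHQu_j,$$
$$\delta(Qu_jv_j^\top)=b_2\,u_j^\top QYv_j-\lambda_ju_j^\top Qu_j-N^{-1}u_j^\top Q^2Yv_j .$$
By (14), $\lambda_jQu_j=Q(Y-Z)v_j$ has norm $O(\sqrt t)$. Combining the two identities gives
$$(\theta_j-\zeta)\eta_j=b_2\,\delta(u_ju_j^\top QY)+\delta(\lambda_jQu_jv_j^\top)+O(t/N).$$
Both fields have bounded Frobenius norm. The coefficients $g/(\theta_j-\zeta)$ and $gb_2/(\theta_j-\zeta)$ are $O(1/\theta_j)$, with gradients $O(t/\theta_j)$. So (4) gives $|\mathbb E\chi g\eta_j|\lesssim(t/N+N^{-10})/\theta_j$. Since $\sum_j\theta_j^{-1}\le N\sigma$, these parts contribute $O(\sigma t+\sigma/N)$.

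For the logarithmic term, the same estimate with $1$ in place of $g$, together with Lemma 6(i) and (4), gives $\mathbb E\chi\eta=O(1/N)$. Also, $\eta$ is a function of $b_1,b_2$ with bounded partial derivatives, so $\|\nabla\eta\|_F\lesssim N^{-1/2}$. By (5), $\mathbb E\chi|\eta|^2\lesssim N^{-2}$. Since $|z\zeta'/\zeta^2|\lesssim t$, this term contributes $O(t/N)$.

This proves (17). The lemma follows because $\sigma t+t/N\asymp\sigma(t+\rho)$. ∎

## Appendix: Supporting lemmas

**Proof of Lemma 1.** We use the original units. Part (a) follows from Weyl's inequality and $\mathbb E\|Z\|\le\tau$.

For (b), assume $d_1\le d_2$ and put $\lambda_0=(d_1d_2)^{1/4}+\gamma\sqrt d$. For unit vectors $u,v$, the number $m=\mathbb E\|Z+\lambda_0uv^\top\|$ does not depend on $u,v$. Consider a sequence with $d\to\infty$ and $d_1/d_2\to y\in[0,1]$, and let $\theta=y^{1/4}+\gamma$. Then
$$\liminf\frac m{\sqrt d}\ge\frac{\sqrt{(1+\theta^2)(y+\theta^2)}}\theta>1+\sqrt y .$$
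For $y>0$, the middle expression is the almost sure limit of $\|Z+\lambda_0uv^\top\|/\sqrt d$ (Benaych-Georges and Nadakuditi, 2012). For $y=0$, use $\|Z+\lambda_0uv^\top\|\ge\|Z^\top u+\lambda_0v\|$. By compactness, there is $\varepsilon\in(0,1/2)$ depending only on $\gamma$ such that $m\ge(1+5\varepsilon)\tau$ for all large $d$.

Put $s=(1+2\varepsilon)\tau$. Apply Gaussian concentration on a net of pairs of unit vectors in $\mathbb R^r$, with mesh $\varepsilon/(2+2\gamma)$ and cardinality $e^{C(\gamma)r}$. If $r\le cd$ with $c$ small, which forces $d$ to be large, then with probability at least $1-2e^{-\varepsilon^2d/4}$,
$$\|Z\|<s<\|Z+\lambda_0Ua(Vb)^\top\|\qquad\text{for all unit }a,b\in\mathbb R^r .$$

We show that $\hat\lambda_r>s$ on this event. Let $W=\operatorname{diag}(U,V)$, $\mathcal G=W^\top(s-\mathsf Z)^{-1}W\succ0$ and $\mathcal C=\begin{pmatrix}0&\Lambda\\\Lambda&0\end{pmatrix}$. We have $\hat\lambda_r>s$ exactly when $s-\mathsf Z-W\mathcal CW^\top$ has $r$ negative eigenvalues. By Sylvester's law of inertia, this means that all $r$ positive eigenvalues of $\mathcal G^{1/2}\mathcal C\mathcal G^{1/2}$ exceed $1$. Equivalently, $\mathcal G\succ\mathcal C^{-1}$.

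Write a nonzero $x\in\mathbb R^{2r}$ as $(\alpha a,\beta b)$ with unit $a,b$ and $\alpha,\beta\ge0$. The same criterion, applied to the rank-one signal $\lambda_0Ua(Vb)^\top$, gives
$$x^\top\mathcal Gx>2\alpha\beta/\lambda_0\ge2\alpha\beta\,a^\top\Lambda^{-1}b=x^\top\mathcal C^{-1}x .$$
So $\hat\lambda_r>s$ on the event, and $\mathbb E\hat\lambda_r\ge(1+\varepsilon)\tau$ follows. ∎

**Proof of Lemma 3.** We use the units of Section 6. Let $s_0=1+\varepsilon/8$ and $\Omega_0=\Omega(s_0,1+7\varepsilon/8)$. By Gaussian concentration, its first two conditions fail with probability $O(e^{-cN})$.

Append an independent row $\xi^\top$ with $\mathcal N(0,1/N)$ entries to $Z$, and call the result $Z'$. Suppose $\|Z\|<s_0$ and $\overline{\rm tr}(s_0^2-Z^\top Z)^{-1}\ge1$. A Gaussian quadratic form has kurtosis at most $15$, so it exceeds its mean with probability at least an absolute constant. Thus $\xi^\top(s_0^2-Z^\top Z)^{-1}\xi\ge1$ with conditional probability bounded below, and this inequality forces $\|Z'\|\ge s_0$. Since $\mathbb P(\|Z'\|\ge s_0)\le e^{-cN}$, the supposed event has probability $O(e^{-cN})$. Appending a column handles $ZZ^\top$. Hence $\mathbb P(\Omega_0^c)\lesssim e^{-cN}$.

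A perturbation of Frobenius norm at most $\epsilon'=\varepsilon/8$ moves each singular value by at most $\epsilon'$. Moreover $(s_0+\epsilon')^2-(y+\epsilon')^2\ge s_0^2-y^2$ for $0\le y<s_0$. So $\Omega$ contains the $\epsilon'$-neighborhood of $\Omega_0$. Convolve the indicator of the $\epsilon'/2$-neighborhood of $\Omega_0$ with a product mollifier supported in $[-\epsilon'/(4N),\epsilon'/(4N)]^{d_1d_2}$. The result is a function $\chi$ with the stated properties. ∎
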